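\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\G{\ensuremath{\mathcal G}}
\def\R{\ensuremath{\mathcal R}}

\title{Limits of Closed Formulas for Remoteness Functions\\
of Euclid's and Generalized Wythoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boros, Gurvich, Makino, and Vyalyi gave polynomial algorithms for Smith's
remoteness function $\R$ of the game Euclid and of the generalized Wythoff
games WYT$(a,b)$, and noted that explicit formulas are missing. We prove
lower bounds for \emph{closed formulas}: fixed expressions made of real
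constants, arithmetic, roots, exponentials, logarithms, case distinctions,
and integer parts of numbers bounded by a polynomial in the input numbers.

For Euclid, every closed formula misses $\R(x,y)$ by $\Omega(\log xy)$ at
infinitely many coprime positions. This is optimal, since
$\R(x,y)=O(\log xy)$. No closed formula even names the winner of the
conjunctive compound of two Euclid games, although one does for the
disjunctive compound. For WYT$(a,b)$ with $b>2a$, neither $\R$ nor the
sequence of P-positions has a closed formula. For all $a$ and $b$ we find
the best error exponent with which closed formulas approximate that
sequence; a linear function attains it.
\end{abstract}

\section{Introduction}\label{s1}

\subsection{Impartial Games and Remoteness}

All games below are impartial, and a player with no move loses. The
\emph{remoteness} $\R$ of a position, defined by Smith \cite{Smi66}, is the
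length of the play in which the winner hurries and the loser stalls. It is
$0$ at terminal positions. Elsewhere it exceeds by one the least even
remoteness of an option, or the greatest remoteness of an option if all of
these are odd. Positions with even $\R$ are lost for the player to move and
are called \emph{P-positions}; the others are \emph{N-positions}.

In a \emph{disjunctive} compound of games, a player moves in one component,
and the Sprague-Grundy (SG) values of the components decide the outcome. In
a \emph{conjunctive} compound, a player moves in every component, and the
remoteness is the minimum of those of the components \cite{Smi66}.

Boros, Gurvich, Makino, and Vyalyi \cite{BGMV24} computed $\R$ in polynomial
time for the game Euclid and for Gurvich's generalization WYT$(a,b)$ of
Wythoff's game. They pointed out the lack of an explicit formula for $\R$ in
Euclid, and for both $\R$ and the P-positions in WYT$(a,b)$. Closely related
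quantities do have formulas. The SG function of Euclid \cite{Niv06} and the
smaller pile of the $m$-th P-position of WYT$(a,1)$ \cite{Fra82,Wyt907} are
\begin{equation}\label{e-known}
\G(x,y)=\left\lfloor\left|\frac xy-\frac yx\right|\right\rfloor
\qquad\text{and}\qquad
x_m=\left\lfloor\frac{2-a+\sqrt{a^2+4}}{2}\,m\right\rfloor .
\end{equation}
Recently S\'anchez Gal\'an and Xu \cite{SX26} expressed $\R$ for WYT$(a,b)$
through the sequence of P-positions, which gives an explicit formula when
$b=1$. We ask whether the algorithms of \cite{BGMV24} can be replaced by
formulas in general.

\subsection{Closed Formulas}\label{ss-closed}

A negative answer is convincing only for a wide class of formulas. Call a
real set or function \emph{definable} if it is first-order definable, with
arbitrary real constants, in $\RR_{\mathrm{an},\exp}$, the real field with
the exponential and the restricted analytic functions. Examples are the four
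arithmetic operations, real powers, $\exp$, $\log$, $\arctan$, $\min$, and
everything obtained from them by composition and by case distinctions on
equations and inequalities. Partial functions are extended by $0$. The only
deep fact we use about this class is its o-minimality \cite{DM94}, in the
following uniform version \cite[Chapter 3]{Dri98}.

\begin{itemize}
\item[({\bf U})] If $B\subseteq\RR\times\RR^k$ is definable, then the fiber
$B_\beta=\{t\mid (t,\beta)\in B\}$ is a union of $O(1)$ points and
intervals, uniformly in $\beta\in\RR^k$.
\end{itemize}

A \emph{scheme} is a finite list of definable functions
$\varphi_1,\dots,\varphi_s$. On an input $x=(x_1,\dots,x_n)$ it computes the
integers
\[
z_j=\lfloor\varphi_j(x,z_1,\dots,z_{j-1})\rfloor,\qquad j=1,\dots,s .
\]
The function $f(x)=z_s$ of positive integers $x_1,\dots,x_n$ is a
\emph{closed formula} if, for some constant $C$,
\begin{equation}\label{e-size}
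|z_j|\le (2\max_i x_i)^C\qquad\text{for all $x$ and $j$.}
\end{equation}
Thus the rounded numbers have at most a constant times as many digits as the
input. The class contains the following integer-valued functions.

\begin{itemize}
\item[(i)] Expressions in $+,-,\times$, integer parts, and real constants,
known as \emph{generalized polynomials}. Here \eqref{e-size} is automatic.
\item[(ii)] Expressions in $+,-,\times,/$, roots, integer parts, case
distinctions, and algebraic constants, such as \eqref{e-known}. Again
\eqref{e-size} is automatic, since each intermediate value is an algebraic
number of bounded degree and of logarithmic height $O(\log(2\max_ix_i))$.
\item[(iii)] Outputs of programs that perform a bounded number of definable
operations, comparisons, and roundings subject to \eqref{e-size}. Sines of
polynomially bounded numbers may be used too, after reduction modulo $2\pi$.
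\end{itemize}

Sums with an unbounded number of terms and digitwise operations, such as the
NIM-sum, are not among the allowed operations.

\begin{remark}
Some restriction like \eqref{e-size} is necessary, for a folklore reason. If
$0\le f(n)<2^n$ are any integers and $\theta=\sum_{k\ge1}f(k)2^{-k^2}$, then
$f(n)=\lfloor2^{n^2}\theta\rfloor\bmod 2^n$. Taking $n=(x+y)^2+x$, one could
hide the whole table of $\R(x,y)$ in a single constant.
\end{remark}

\subsection{Earlier Lower Bounds}

We know of no earlier lower bounds for the remoteness of these two games.
The closest results concern the greatest common divisor. Mansour, Schieber,
and Tiwari \cite{MST91} proved that it cannot be computed from the constants
$0$ and $1$ by boundedly many arithmetic operations, roundings, and
comparisons; see also van den Dries and Moschovakis \cite{DM09}. Their
bounds, unlike ours, come with a growth rate, but their models have no
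irrational constants, roots, or transcendental functions. Generalized
polynomials, which allow real constants but no division by a variable, are
studied by dynamical methods \cite{BL07}; many non-representability results
are collected in \cite{AK22}. Neither setting offers all the operations used
in \eqref{e-known}.

\subsection{Main Results}

In Section \ref{s2} we show that almost all of a large box splits into large
arithmetic grids, on each of which a given closed formula is a polynomial
(Theorem \ref{t-grids}). All our lower bounds rest on this.

In Section \ref{s3} we prove that no closed formula approximates the
remoteness of Euclid within $o(\log xy)$, even on coprime positions (Theorem
\ref{t-Euclid}). We also prove that no closed formula decides the
conjunctive compound of two Euclid games (Theorem \ref{t-compound}).

In Section \ref{s4} we determine the best exponent $\gamma=\gamma(a,b)$ of
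the error with which closed formulas approximate the P-positions of
WYT$(a,b)$. If $\gamma>0$, then neither the sequence of P-positions nor $\R$
has a closed formula (Theorem \ref{t-WYT}). This happens whenever $b>2a$
(Proposition \ref{p-gamma}).

\section{Closed Formulas on Grids}\label{s2}

The idea of restricting the input until integer parts become polynomials
goes back at least to \cite{MST91}. We combine two other familiar devices.
Definable functions are approximated by polynomials on small boxes, in the
spirit of Pila and Wilkie \cite{PW06}. Polynomials are made nearly constant
modulo $1$ on progressions, as in Gowers \cite[Section 5]{Gow01}. We prove
the versions that we need.

Fix a dimension $d$ and let $Q_L=\{0,\dots,L-1\}^d$. A \emph{grid} of
\emph{side} $L$ and \emph{step} $D$ is a set $\{u+Di\mid i\in Q_L\}$, where
$u\in\ZZ^d$ and $D$ is a positive integer. Through the \emph{grid
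coordinates} $i$, every statement about $Q_L$ applies to any grid of side
$L$. To \emph{cut $Q_L$ into cubes} of side $\ell$ is to take all translates
$\ell u+Q_\ell$, $u\in\ZZ^d$, contained in $Q_L$. They miss at most a
fraction $d\ell/L$ of the points.

For $0<c\le1$, a \emph{$c$-splitting} of a grid of side $L$ is a family of
disjoint subgrids, each of side at least $L^c$, that misses at most a
fraction $L^{-c}$ of the points. If every member of a $c$-splitting is
replaced by a $c'$-splitting of it, the result is a $(cc'/2)$-splitting,
provided $L$ is large. So we may refine splittings a bounded number of
times.

In this section no constant, including the threshold for $L$ to be large,
depends on the parameter vector $\beta$.

\begin{lemma}\label{l-sets}
Let $B\subseteq\RR^d\times\RR^k$ be definable and let $\beta\in\RR^k$. Cut
$Q_L$ into cubes of side $\ell=\lfloor L^{1/(4d)}\rfloor$. Then all but a
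fraction $O(L^{-3/4})$ of the points lie in cubes that are contained in
$B_\beta$ or disjoint from it.
\end{lemma}

\begin{proof}
Any other cube contains two adjacent lattice points of which exactly one is
in $B_\beta$. By (U), each line parallel to an axis carries $O(1)$ such
pairs. Hence there are $O(L^{d-1})$ such cubes, each with at most $L^{1/4}$
points.
\end{proof}

\begin{lemma}\label{l-approx}
Let $\Phi\colon\RR^d\times\RR^k\to\RR$ be definable and let $C>0$. There are
$r$ and $c>0$ with the following property. If $L$ is large and
$|\Phi(\cdot,\beta)|\le L^C$ on $Q_L$, then $Q_L$ has a $c$-splitting on
each grid of which $\Phi(\cdot,\beta)$ is within $1$ of a polynomial of
degree less than $r$.
\end{lemma}

\begin{proof}
Write $\varphi=\Phi(\cdot,\beta)$. For a multi-index $\mu$ let $\Delta^\mu$
be the corresponding product of forward differences with step $1$, and set
\[
B^\mu=\{t\in\RR^d\mid |\Delta^\mu\varphi(t)|>L^{C-|\mu|/2}\}.
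\]
This is a fiber of a fixed definable set, with parameters $\beta$ and $L$.
We claim that
\begin{equation}\label{e-bad}
|B^\mu\cap Q_L|=O(L^{d-1/2})\qquad\text{for each fixed }\mu .
\end{equation}
For $\mu=0$ the intersection is empty. Let $\mu'=\mu+e_j$, and take one of
the $L^{d-1}$ lines through $Q_L$ in the direction of the unit vector $e_j$.
By (U), it consists of $O(1)$ intervals on which both membership in $B^\mu$
and the sign of $\Delta^{\mu'}\varphi$ are constant. Let $t_1,\dots,t_m$ be
the consecutive points of $Q_L$ in such an interval outside $B^\mu$. Then
\[
\sum_{i<m}|\Delta^{\mu'}\varphi(t_i)|
=|\Delta^\mu\varphi(t_m)-\Delta^\mu\varphi(t_1)|\le 2L^{C-|\mu|/2},
\]
so at most $2L^{1/2}+1$ of these points lie in $B^{\mu'}$. Now \eqref{e-bad}
follows by induction.

Fix an integer $r>4C$ and let $B$ be the union of the sets $B^\mu$ with
$|\mu|=r$. By Lemma \ref{l-sets} and \eqref{e-bad}, the cubes of side
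$\ell=\lfloor L^{1/(4d)}\rfloor$ that avoid $B$ miss a fraction
$O(L^{-1/2})$ of $Q_L$. On such a cube $u+Q_\ell$ consider Newton's
polynomial
\[
g(t)=\sum_{|\mu|<r}\Delta^\mu\varphi(u)\prod_{j=1}^d\binom{t_j-u_j}{\mu_j}.
\]
Let $M_n$ be the maximum of $|\Delta^\mu(\varphi-g)|$ over the cube and over
$|\mu|=n$. We have $M_r\le L^{C-r/2}$. The differences of $\varphi-g$ of
order $n<r$ vanish at $u$, so summation along a monotone lattice path from
$u$ gives $M_n\le d\ell M_{n+1}$. Thus
$M_0\le(d\ell)^rL^{C-r/2}\le d^rL^{C-r/4}\le1$.
\end{proof}

The next lemma uses a classical consequence of Weyl's inequality; see
\cite{May21} for a strong form and its history. Here $\|\cdot\|$ is the
distance to the nearest integer.

\begin{itemize}
\item[({\bf W})] For all $r,m\ge1$ there is $\eta>0$ such that, for all
large $L$ and all reals $\alpha_1,\dots,\alpha_m$, some positive integer
$D\le L^{1/2}$ satisfies $\|D^r\alpha_j\|\le L^{-\eta}$ for every $j$.
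\end{itemize}

\begin{lemma}\label{l-mod1}
For every $r$ there are $K$ and $c>0$ with the following property. If $L$ is
large and $g$ is any real polynomial of degree at most $r$, then $Q_L$ has a
$c$-splitting on each grid of which $g$ is within $K$ of a polynomial of
degree at most $r$ that takes integer values on that grid.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let
$\sum_{|\mu|=r}\alpha_\mu t^\mu$ be the part of $g$ of degree $r$. Apply (W)
to its coefficients, with $\eta\le1/4$, and put
$\ell=\lfloor L^{\eta/r}\rfloor$. Cut $Q_L$ into cubes of side
$D\ell\le L^{3/4}$, and divide each cube into $D^d$ grids of step $D$ and
side $\ell$. On one of these grids,
\[
g(u+Di)=\sum_{|\mu|=r}D^r\alpha_\mu i^\mu+g_1(i),\qquad \deg g_1<r .
\]
Replacing each $D^r\alpha_\mu$ by the nearest integer changes the sum by
$O(L^{-\eta}\ell^r)=O(1)$. It remains to apply the induction hypothesis to
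$g_1$.
\end{proof}

\begin{theorem}\label{t-grids}
Fix $C>0$ and a scheme with input $(i,\beta)\in\RR^d\times\RR^k$. There are
$r$ and $c>0$ with the following property. Let $L$ be large, and let $\beta$
be such that $|z_j(i,\beta)|\le L^C$ for all $j$ and all $i\in Q_L$. Then
$Q_L$ has a $c$-splitting on each grid of which $z_1,\dots,z_s$ coincide
with polynomials of degree at most $r$.
\end{theorem}

\begin{proof}
Suppose that we have such a splitting for $z_1,\dots,z_{j-1}$, and take one
of its grids, of side $\ell\ge L^c$. In grid coordinates,
$z_j=\lfloor\Phi(\cdot,\beta')\rfloor$. Here $\Phi$ is a fixed definable
function, and $\beta'$ lists $\beta$, the corner and step of the grid, and
the coefficients of $z_1,\dots,z_{j-1}$. On the grid we have
$|\Phi|\le L^C+1\le\ell^{1+C/c}$.

By Lemmas \ref{l-approx} and \ref{l-mod1}, we can refine the splitting so
that on each new grid $|\Phi-h|\le K+1$ for some integer-valued polynomial
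$h$ of bounded degree. Then $z_j-h=\lfloor\Phi-h\rfloor$ is determined by
membership in the sets $\{\Phi-h\ge n\}$, for boundedly many integers $n$.
In the coordinates of the new grid, these sets are fibers of a fixed
definable set. One more refinement, by Lemma \ref{l-sets}, makes $z_j-h$
constant on each grid. The theorem follows after $s$ rounds.
\end{proof}

A grid whose step is prime to $p$ meets all residue classes modulo $p$
almost equally often. Consequently, a closed formula with small values
cannot behave differently on the multiples of every large prime. For a
function $g$ on $[X]^2=\{1,\dots,X\}^2$, let $A_p(g)$ be its average over
the points with both coordinates divisible by $p$. In particular, $A_1(g)$
is the ordinary average.

\begin{lemma}\label{l-prime}
Let $f(x,y,w)$ be a closed formula, where $w$ is a possibly empty tuple of
further variables, and let $C>0$. There is $0<\eta\le1/2$ such that the
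following holds for large $X$. Let $w_1,\dots,w_N$ be $N\le C\log X$ tuples
with entries at most $X^C$, and suppose that the functions
$f_j=f(\cdot,\cdot,w_j)$ satisfy $|f_j|\le C\log X$ on $[X]^2$. Then for
some prime $p\in[X^\eta,2X^\eta]$,
\[
\sum_{j=1}^N|A_1(f_j)-A_p(f_j)|\le X^{-\eta/2}.
\]
\end{lemma}

\begin{proof}
For each $j$, Theorem \ref{t-grids} gives a $c$-splitting of $[X]^2$ on
whose grids $f_j$ is a polynomial of degree at most $r$, with $c$ and $r$
independent of $j$. A row or column of such a grid has at least $X^c$
points, but $f_j$ takes only $O(\log X)$ values. Hence $f_j$ is constant on
each grid.

Put $\eta=c/2$. Call a grid \emph{good} for $p$ if its step is prime to $p$,
and let $\theta_j(p)$ be the fraction of $[X]^2$ not covered by good grids
of the $j$-th splitting. A step is at most $X$, so it has at most $1/\eta$
prime factors in $[X^\eta,2X^\eta]$. Summing over the primes of this
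interval, we get $\sum_p\theta_j(p)\le1/\eta+2X^{\eta-c}=O(1)$. There are
$\Omega(X^\eta/\log X)$ such primes, so one of them satisfies
\[
\sum_j\theta_j(p)=O(X^{-\eta}\log^2X).
\]

A good grid of side $\ell\ge X^c$ contains
$(\ell/p+O(1))^2=(\ell/p)^2(1+O(X^{-\eta}))$ points of $p\ZZ^2$. This also
applies to $[X]^2$ itself. Therefore the weights of a good grid in the
averages $A_p$ and $A_1$ agree up to a factor $1+O(X^{-\eta})$. Since
weights sum to one, the points outside the good grids have total weight
$\theta_j(p)+O(X^{-\eta})$ in $A_p$. Thus
\[
|A_1(f_j)-A_p(f_j)|=O\big((\theta_j(p)+X^{-\eta})\log X\big),
\]
and the sum over $j$ is $O(X^{-\eta}\log^3X)$.
\end{proof}

\begin{corollary}\label{c-gcd}
The greatest common divisor is not a closed formula.
\end{corollary}

\begin{proof}
Otherwise $f=\lfloor1/\gcd(x,y)\rfloor$ would be one. But
$A_1(f)\to6/\pi^2$, while $A_p(f)=0$ for every prime $p$.
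\end{proof}

\section{Game Euclid}\label{s3}

In the game of Cole and Davie \cite{CD69}, a position is a pair $(x,y)$ of
positive integers. A move lowers the larger entry by a positive multiple of
the smaller one, and must leave it positive. The SG function is given by
\eqref{e-known}, so the parity of $\R$ is a closed formula. The algorithm of
\cite{BGMV24} finds $\R$ itself by following the optimal play, which has
$O(\log xy)$ moves.

Scaling a position does not change the game, and we shall set this against
Lemma \ref{l-prime}. However, it is customary to assume that $x$ and $y$ are
coprime, and a formula valid only for such positions would be quite
satisfactory. To exclude it too, we first map all positions to coprime ones
in a way that preserves the invariance under scaling.

We use the known description of the game by continued fractions; see, for
example, \cite{Len03}. Every rational $\zeta\ge1$ has a unique expansion
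$[a_1;a_2,\dots,a_k,1]$ in positive integers, with $k=0$ for $\zeta=1$. Call
$(a_1,\dots,a_k)$ its \emph{code}. The code of a position is that of the
larger entry divided by the smaller. A move either replaces $a_1$ by a
smaller positive integer or deletes it.

\begin{lemma}\label{l-code}
A position with a code of length $k$ has $k\le\R\le2k$, and $\R=k$ if all
entries of the code equal $1$. Replacing an entry greater than $1$ by
another such entry does not change $\R$.
\end{lemma}

\begin{proof}
Let $w$ be a code. The only option of $(1,w)$ is $w$, so
$\R(1,w)=\R(w)+1$, and exactly one of these two is a P-position. Every code
$(a,w)$ with $a\ge2$ has moves to both. So all such codes are N-positions,
and each has exactly one winning move. Hence, for $a\ge2$, the value
$\R(a,w)$ is the odd one of $\R(w)+1$ and $\R(w)+2$. The lemma follows by
induction on $k$.
\end{proof}

For positive integers $x$ and $y$ define
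\[
\Pi(x,y)=\big(3y(x+y)+1,\;3y^2\big),\qquad F(x,y)=\R(\Pi(x,y)),
\]
and let $M(X)$ be the average of $F$ over $[X]^2$. The computation in the
next proof is the one behind the folding lemma for continued fractions
\cite{Men73}.

\begin{lemma}\label{l-fold}
The entries of $\Pi(x,y)$ are coprime, and $F(x,y)$ depends only on $x/y$.
Moreover, $F=O(\log X)$ on $[X]^2$ and $M(X)=\Omega(\log X)$.
\end{lemma}

\begin{proof}
The first entry of $\Pi(x,y)$ is $1$ modulo $3y$, which gives coprimality.
Write $(x+y)/y=u/v$ in lowest terms and put $t=3\gcd(x,y)^2$. The ratio of
the entries of $\Pi(x,y)$ is $u/v+1/(tv^2)$.

Take the expansion $u/v=[a_0;a_1,\dots,a_n]$ with $n$ even, and let $u'/v'$
be the preceding convergent, with $(u',v')=(1,0)$ if $n=0$. Then
$u'v-uv'=1$ and $0\le v'<v$. For $\xi=t-v'/v$ we obtain
\[
[a_0;a_1,\dots,a_n,\xi]=\frac{\xi u+u'}{\xi v+v'}
=\frac uv+\frac1{v(\xi v+v')}=\frac uv+\frac1{tv^2}.
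\]
Also $\xi=t-1+1/\zeta$, where $\zeta=v/(v-v')\ge1$. So the code of
$\Pi(x,y)$ is $(a_0,\dots,a_n,t-1)$ followed by the code of $\zeta$. All its
entries except $t-1$ are determined by $x/y$, and $t-1\ge2$. By Lemma
\ref{l-code}, $F$ depends only on $x/y$.

The entries of $\Pi(x,y)$ are $O(X^2)$ on $[X]^2$, so its code has length
$O(\log X)$ and $F=O(\log X)$. On the other hand, $F(x,y)\ge n+2$, and $n$
differs by $O(1)$ from the number of steps of the Euclidean algorithm on $x$
and $y$. By Dixon's theorem \cite{Dix70}, this number is
$(12\pi^{-2}\log2+o(1))\log X$ for all but $o(X^2)$ pairs in $[X]^2$. Hence
$M(X)=\Omega(\log X)$.
\end{proof}

\begin{lemma}\label{l-drop}
Fix $0<\eta\le1/2$. One cannot choose, for every large $X$, a prime
$p\in[X^\eta,2X^\eta]$ so that $A_1(F)=A_p(F)+o(\log X)$.
\end{lemma}

\begin{proof}
By Lemma \ref{l-fold}, $\kappa=\limsup M(X)/\log X$ is positive and finite.
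By the same lemma, $F(px,py)=F(x,y)$, so that
\[
A_p(F)=M(\lfloor X/p\rfloor)\le(\kappa+o(1))(1-\eta)\log X .
\]
Since $A_1(F)=M(X)$, such a choice would give $\kappa\le(1-\eta)\kappa$.
\end{proof}

\begin{theorem}\label{t-Euclid}
For every closed formula $f$ there is $\varepsilon>0$ such that
\[
|f(x,y)-\R(x,y)|\ge\varepsilon\log(xy)
\]
for infinitely many coprime positions $(x,y)$ of Euclid.
\end{theorem}

\begin{proof}
Otherwise $f-\R=o(\log xy)$ on coprime positions. The function
$g=f\circ\Pi$ is a closed formula. By Lemma \ref{l-fold}, we have
$g-F=o(\log X)$ and $g=O(\log X)$ uniformly on $[X]^2$. Lemma
\ref{l-prime}, with $N=1$, supplies primes $p$ with $A_1(g)=A_p(g)+o(1)$.
Then $A_1(F)=A_p(F)+o(\log X)$, contrary to Lemma \ref{l-drop}.
\end{proof}

The formula $f=0$ has error $O(\log xy)$. So in the worst case no closed
formula beats it by more than a constant factor.

The disjunctive compound of $(x,y)$ and $(x',y')$ is a P-position exactly
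when $\G(x,y)=\G(x',y')$, and this test is a closed formula. Conjunctive
compounds admit no such test.

\begin{theorem}\label{t-compound}
No closed formula $f(x,y,x',y')$ equals $1$ at the \textup{N}-positions and
$0$ at the \textup{P}-positions of the conjunctive compound of two Euclid
games, even if both pairs are required to be coprime.
\end{theorem}

\begin{proof}
Suppose that $f$ is such a formula. Let $w_k$ be the coprime position whose
code consists of $k$ ones. Its entries are Fibonacci numbers not exceeding
$2^k$, and $\R(w_k)=k$. By Smith's rule,
\[
g_k(x,y):=f(\Pi(x,y),w_k)=\min\{F(x,y),k\}\bmod 2 .
\]
Thus $(-1)^k(g_{k+1}-g_k)$ equals $1$ where $F>k$ and $0$ elsewhere. If
$N=O(\log X)$ is the maximum of $F$ on $[X]^2$, then on this square
\[
F=\sum_{k=0}^{N-1}(-1)^k(g_{k+1}-g_k).
\]
Apply Lemma \ref{l-prime} to the closed formula $f(\Pi(x,y),w)$ and the
tuples $w_0,\dots,w_N$. It gives a prime $p$ with
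$|A_1(F)-A_p(F)|\le2X^{-\eta/2}$, contrary to Lemma \ref{l-drop}.
\end{proof}

\section{Generalized Wythoff Games}\label{s4}

Gurvich's game WYT$(a,b)$ \cite{Gur12}, with fixed positive integers $a$ and
$b$, is played on two piles. A move removes at least one stone in total. It
is legal if the amounts taken from the two piles differ by less than $a$, or
if one of them is less than $b$. The games of Wythoff \cite{Wyt907} and
Fraenkel \cite{Fra82} are the cases $a=b=1$ and $b=1$.

We need the following facts. Up to the order of the piles, the P-positions
are the pairs $(x_m,y_m)$, $m\ge0$. Here $y_m=x_m+am$, and $x_m$ is the
least nonnegative integer outside all intervals $[x_i,x_i+b)$ and
$[y_i,y_i+b)$ with $i<m$. Furthermore,
\begin{equation}\label{e-gaps}
b\le x_{m+1}-x_m\le2b\qquad\text{and}\qquad\R(x_m,y_m)=2m .
\end{equation}
The last equality is from \cite{BGMV24}, and the rest is from \cite{Gur12}.

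Write $a/b=a'/b'$ in lowest terms and put
\[
P(z)=z^{b'+1}-z-1-\sum_{i=1}^{a'-1}z^{\lceil ib'/a'\rceil}.
\]
Let $\lambda$ be the unique root of $P$ in $(1,\infty)$, and let
$\alpha=a/(\lambda-1)$. Boros, Gurvich, and Oudalov \cite{BGO13} proved that
$x_m/m\to\alpha$ and computed $x_m$ in polynomial time, but obtained no
formula for it. Let $\rho$ be the maximum of $1$ and the moduli of the other
roots of $P$, and define
\[
\gamma=\frac{\log\rho}{\log\lambda}.
\]

The roots are conveniently handled through the power series
\begin{equation}\label{e-T}
T(s)=\sum_{i\ge1}s^{\lfloor ib/a\rfloor+1},\qquad\text{for which}\qquad
(1-s^{b'})(1-T(s))=s^{b'+1}P(1/s).
\end{equation}
The identity follows by grouping the indices $i$ modulo $a'$. Thus the roots
of $P$ outside the unit circle are the reciprocals of the solutions of
$T(s)=1$ with $|s|<1$. The coefficients of $T$ are nonnegative, and the
coprime exponents $b'+1$ and $2b'+1$ occur in it. Hence $1/\lambda$ is a
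simple solution and every other solution has a larger modulus. In
particular, $0\le\gamma<1$.

\begin{proposition}\label{p-gamma}
If $b>2a$, then $\gamma>0$.
\end{proposition}

\begin{proof}
Let $\theta=1.3247\ldots$ be the real root of $z^3=z+1$. Smyth's theorem
\cite{Smy71} concerns monic integer polynomials with nonzero constant term
that differ from their reversal and from its negative. It states that the
moduli of their roots outside the unit circle have product at least
$\theta$. It applies to $P$, because $P(0)=-1$ and $P(1)=-a'\ne0$. For
$b>2a$ we have
\[
T(1/\theta)<\sum_{i\ge1}\theta^{-2i-1}=\frac1{\theta^3-\theta}=1,
\]
so $\lambda<\theta$. Hence $P$ has a second root outside the unit circle.
\end{proof}

For example, WYT$(1,3)$ has $P(z)=z^4-z-1$, $\lambda\approx1.221$,
$\rho\approx1.063$, and $\gamma\approx0.31$.

\begin{theorem}\label{t-WYT}
For all $a$, $b$, and $\varepsilon>0$ we have
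$x_m=\alpha m+O(m^{\gamma+\varepsilon})$. If $\gamma>0$, in particular if
$b>2a$, then for every $0\le\gamma'<\gamma$:
\begin{itemize}
\item[{\rm (i)}] no closed formula satisfies $f(m)=x_m+O(m^{\gamma'})$;
\item[{\rm (ii)}] no closed formula satisfies
$f(x,y)=\R(x,y)+O((x+y)^{\gamma'})$.
\end{itemize}
\end{theorem}

By Theorem \ref{t-grids}, a closed formula would make the error
$E(m)=x_m-\alpha m$ nearly monotone along a long progression. We show that
$E$ oscillates too much for this. The first two lemmas are preparatory. The
self-similarity in Lemma \ref{l-subst} underlies \cite{BGO13}. Lemma
\ref{l-delta} is an instance of the principle that the second eigenvalue of
a substitution governs its discrepancy \cite{Ada04}.

Let $\sigma_m=x_{m+1}-x_m-b$, and consider the infinite word
$\sigma=\sigma_0\sigma_1\cdots$ with letters in $\{0,\dots,b\}$. Define a
substitution $\tau$ by
\[
\tau(q)=0^tq',\qquad\text{where } a+q=tb+q' \text{ and } 1\le q'\le b .
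\]
Here $0^t$ stands for $t$ zeros, and $\tau$ acts on words letter by letter.

\begin{lemma}\label{l-subst}
We have $\sigma=0\,\tau(\sigma)$.
\end{lemma}

\begin{proof}
Consecutive numbers $y_j$ are more than $b$ apart. So the recursion gives
$x_{k+1}=x_k+b$, unless $(x_k,x_k+b]$ contains some $y_j$, in which case
$x_{k+1}=y_j+b$. In particular, $x_1=b=y_0+b$ and $\sigma_0=0$.

Suppose that $x_k=y_m+b$ and $\tau(\sigma_m)=0^tq'$. Then
$y_{m+1}-x_k=a+\sigma_m=tb+q'$. Thus the sequence makes $t$ steps of length
$b$ from $x_k$, and then one step of length $b+q'$, which arrives at
$y_{m+1}+b$. These steps spell $\tau(\sigma_m)$, and the lemma follows by
induction on $m$.
\end{proof}

Let $U_n=\tau^n(0)$ and let $q_n$ be its last letter. Thus
$\tau(q_{j-1})=0^{t_j}q_j$ for some $t_j\ge0$, and $q_j\equiv ja\pmod b$.
Only the letters $q_0=0,q_1,\dots,q_{b'}=b$ occur in $\sigma$, and we
restrict $\tau$ to them. Join each letter to the letters of its image. Since
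$\tau(b)=0\,\tau(0)$, this digraph is strongly connected and has cycles of
lengths $b'$ and $b'+1$. Hence $\tau$ is \emph{primitive}: for some $n_0$,
the word $\tau^{n_0}(q)$ contains all letters, for every letter $q$.

Iterating the definition of $\tau$, we get
\begin{equation}\label{e-U}
U_n=U_{n-1}^{t_1}U_{n-2}^{t_2}\cdots U_{n-j}^{t_j}\,\tau^{n-j}(q_j)
\qquad\text{for }0\le j\le n .
\end{equation}
The sum $t_1+\dots+t_n=(na-q_n)/b$ counts the integers $i\ge1$ with $ib<na$.
This means that $T(s)=\sum_jt_js^j$. Taking lengths in \eqref{e-U} with
$j=n$ now gives
\begin{equation}\label{e-length}
\sum_{n\ge0}|U_n|s^n=\frac1{(1-s)(1-T(s))}.
\end{equation}
So $|U_n|=\Theta(\lambda^n)$ and, by primitivity,
$|\tau^n(q)|=\Theta(\lambda^n)$ for every letter $q$.

For a word $w$ let $\xi(w)$ be the sum of $b+q$ over its letters $q$, and
let $\delta(w)=\xi(w)-\alpha|w|$. Then
$E(m')-E(m)=\delta(\sigma_m\cdots\sigma_{m'-1})$ for $m<m'$.

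\begin{lemma}\label{l-delta}
For each $\varepsilon>0$, all factors $w$ of $\sigma$ satisfy
$\delta(w)=O(|w|^{\gamma+\varepsilon})$. If $\gamma>0$, then there is a
constant $B$ such that
$\max_{n\le j\le n+B}|\delta(U_j)|=\Omega(\lambda^{\gamma n})$.
\end{lemma}

\begin{proof}
The definition of $\tau$ gives $\xi(\tau(w))=\xi(w)+a|w|$. Hence
$\xi(U_n)=b+a\sum_{j<n}|U_j|$, and by \eqref{e-length}
\[
\sum_{n\ge0}\delta(U_n)s^n=\frac b{1-s}
+\left(\frac{as}{1-s}-\alpha\right)\frac1{(1-s)(1-T(s))}.
\]
The factor in large parentheses vanishes only at $s=1/\lambda$. So the poles
of this rational function in the open unit disc are exactly the points
$1/z$, where $P(z)=0$, $|z|>1$, and $z\ne\lambda$. It follows that
$\delta(U_n)=O(\lambda^{(\gamma+\varepsilon)n})$. By \eqref{e-U}, the same
bound holds for $\delta(\tau^n(q))$ for every letter $q$.

By Lemma \ref{l-subst}, a nonempty factor of $\sigma$ has the form
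$w=w'\tau(w_1)w''$. Here $w'$ and $w''$ have bounded length, and $w_1$ is
empty or is a factor that starts earlier in $\sigma$. Repeating this, we
split $w$ into blocks $\tau^n(q)$, with $O(1)$ blocks for each $n$. Only
levels with $\lambda^n=O(|w|)$ can occur. Summing a geometric series gives
the first claim.

If $\gamma>0$, choose a root $z$ of $P$ with $|z|=\rho=\lambda^\gamma$.
Multiply the rational function by a polynomial, of degree $B$ say, that
leaves only a simple pole at $1/z$. For large $n$, the coefficient of
$s^{n+B}$ in the product is a fixed nonzero multiple of $z^n$. It is also a
fixed linear combination of $\delta(U_n),\dots,\delta(U_{n+B})$. This gives
the second claim.
\end{proof}

\begin{lemma}\label{l-monotone}
Suppose that $\gamma>0$ and fix $K\ge1$. Let $N$ be large and
$1\le D\le N^K$. Let $0\le m_0<\dots<m_N$ be integers with consecutive
differences in $[D/K,KD]$. Then no monotone real sequence $h_0,\dots,h_N$
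satisfies $|E(m_i)-h_i|\le KD^\gamma$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that one does. Extend it to a monotone function $h$ on the integers
of $I=[m_0,m_N]$ by setting $h(m)=h_i$ for the largest $i$ with $m_i\le m$.
By the first claim of Lemma \ref{l-delta} and the bound $D\le N^K$,
\begin{equation}\label{e-upper}
|E-h|\le D^\gamma N^{o(1)}\ \text{ on } I,\qquad
|h_N-h_0|\le D^\gamma N^{\gamma+o(1)} .
\end{equation}
By the second claim, we can choose $n$ with $\lambda^n=\Theta(DN^{1/2})$ and
$|\delta(U_n)|=\Omega(D^\gamma N^{\gamma/2})$.

Put $k=n+n_0$. By Lemma \ref{l-subst},
$\sigma=U_0U_1\cdots U_{k-1}\tau^k(\sigma)$. So after a prefix of length
$O(\lambda^n)$, the word $\sigma$ consists of blocks $\tau^k(q)$ of length
$\Theta(\lambda^n)$, and each of these blocks contains $U_n$. Since $I$ has
length $\Theta(DN)$, it contains $\Omega(N^{1/2})$ disjoint occurrences of
$U_n$.

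Across each occurrence $E$ changes by $\delta(U_n)$. By the first bound in
\eqref{e-upper}, $h$ changes there by at least $|\delta(U_n)|/2$ in absolute
value. As $h$ is monotone, these changes add up, and
\[
|h_N-h_0|=\Omega\big(D^\gamma N^{(1+\gamma)/2}\big).
\]
This contradicts the second bound in \eqref{e-upper}, because $\gamma<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-WYT}]
The upper bound is Lemma \ref{l-delta} for the prefixes of $\sigma$. For (i)
and (ii) we may assume that $\gamma'>0$.

Let $g$ be any closed formula in one variable, $\omega$ a real constant, and
$X$ large. Put $D_0=\lceil X^{\gamma'/\gamma}\rceil$. The multiples of $D_0$
in $[1,X]$ form a one-dimensional grid of side
$\Theta(X^{1-\gamma'/\gamma})$. By Theorem \ref{t-grids}, it has a subgrid
of side $X^{\Omega(1)}$ on which $g$ is a polynomial of bounded degree. A
polynomial of bounded degree has boundedly many intervals of monotonicity.
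So we find a progression $v_0<\dots<v_N\le X$, with difference $D$, such
that
\begin{equation}\label{e-prog}
N=X^{\Omega(1)},\qquad D^\gamma\ge X^{\gamma'},\qquad
g(v_i)-\omega v_i\ \text{ is monotone in } i .
\end{equation}

For (i), suppose that $f$ exists, and take $g=f$ and $\omega=\alpha$. Then
$E(v_i)=g(v_i)-\alpha v_i+O(D^\gamma)$, contrary to Lemma \ref{l-monotone}.

For (ii), we first recover the counting function of the numbers $y_m$ from
$\R$. Consider the position $(v,v^*)$ with $v^*=(a+2)v+a+b$. Since
$x_m\ge m$, every P-position $(x,y)$ has $y\le(a+1)x$. So $(v,v^*)$ is an
N-position. To reach a P-position $(x,y)$ with $x\le v$, one must take at
least $v+a+b$ stones from the second pile, and such a move is legal exactly
when $v-x<b$. By \eqref{e-gaps},
\[
\R(v,v^*)=2\iota(v)+1,\qquad
\iota(v)=\min\{m\mid x_m\in(v-b,v]\text{ or }y_m\in(v-b,v]\}.
\]
This is a special case of the formula of \cite{SX26}.

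Let $\nu(v)$ be the least $m$ with $y_m>v-b$. By \eqref{e-gaps},
$y_{\nu(v)}\le v+a+b$. We have
\[
\nu(v)=\min_{0\le j\le a+b}\iota(v+j).
\]
Indeed, $\iota(v+j)\ge\nu(v)$ for all $j\ge0$ because $y_m\ge x_m$, and
equality holds when $v+j=\max\{v,y_{\nu(v)}\}$.

Therefore a formula as in (ii) yields a closed formula
$g(v)=\nu(v)+O(v^{\gamma'})$. Apply \eqref{e-prog} to it with
$\omega=1/(\alpha+a)$, and put $m_i=\nu(v_i)$. Since $y_{m_i}=v_i+O(1)$ and
$D\to\infty$, the differences $m_{i+1}-m_i$ are $\Theta(D)$ by
\eqref{e-gaps}. Finally,
\[
E(m_i)=y_{m_i}-(\alpha+a)m_i=v_i-(\alpha+a)g(v_i)+O(D^\gamma),
\]
and the main term is monotone in $i$. This again contradicts Lemma
\ref{l-monotone}.
\end{proof}

\begin{remark}
Fixing $(a,b)=(1,3)$ shows that no closed formula in the variables $a,b,m$
gives $x_m$ for the whole family, and that none in $a,b,x,y$ gives $\R$. For
an individual game with $\gamma=0$, Theorem \ref{t-WYT} says nothing about
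exact formulas. They exist for $b=1$ \cite{Fra82,SX26}. We do not know
whether they exist for WYT$(1,2)$, where $\gamma=0$ as well.
\end{remark}

\end{document}
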